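\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[letterpaper,margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1:} }{\quad$\Box$\medbreak}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tab}{\hspace{.25in}}

\begin{document}

\title{Nearly Tight Speedup Bounds for Near-Optimal Profit\\ in the Traveling Repairman Problem\\ with Arbitrary Time Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A polynomial-time algorithm is given for the traveling repairman problem with $n$ service requests, arbitrary time windows, and a directed or undirected graph. With speedup $s$, it collects a fraction $1-O((\log n)/s)$ of the best profit possible at unit speed. If window lengths lie between 1 and $D$, then $\log(D+1)$ can replace $\log n$. A nearly matching lower bound holds on trees. Write $\Lambda=(\log n)/\epsilon$, and let $\epsilon$ lie between $n^{-c}$ and $c$ for a small constant $c>0$. Speedup $O(\Lambda)$ suffices to collect a fraction $1-\epsilon$ in polynomial time, and speedup $\Omega(\Lambda/\log\Lambda)$ is necessary unless NP has subexponential-time algorithms. Assuming only $\mathrm{P}\ne\mathrm{NP}$, there is one fixed fraction, less than 1, that no constant speedup can guarantee.
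\end{abstract}

\section{Introduction}

We study how much faster a repairman must travel to make up for planning his route in polynomial time. He is given $n$ {\em service requests}. Request $v$ sits at a node of a graph with nonnegative edge lengths and carries a profit $\pi(v)\ge0$. It can be serviced, instantaneously, at any moment of its time window $[a_v,b_v]$. Let $d(u,v)$ be the distance from request $u$ to request $v$. The graph may be directed, so this distance may be asymmetric or infinite. A {\em service run} at speed $s$ is a sequence of distinct requests $v_1,v_2,\ldots$ with times $t_1\le t_2\le\cdots$, such that $t_i$ is in the window of $v_i$ and $d(v_i,v_{i+1})\le s(t_{i+1}-t_i)$. Let $\OPT$ be the largest total profit of a run at speed 1. Logarithms are base 2.

Frederickson and Wittman \cite{FWunit,FWconstrained} asked what fraction of $\OPT$ can be recovered at speed $s$, following the resource augmentation approach used in scheduling \cite{KP}. They answered with a curve for undirected graphs and window lengths between 1 and 2. At $s=6$ the curve reaches all of $\OPT$ on a tree, and a fraction $1/(2+\epsilon)$ on a general graph. For lengths between 1 and $D$, their guarantee is divided by $\log D$ \cite{FWconstrained}. This leaves open what speed is needed to come close to $\OPT$ when windows are unrestricted.

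We answer that question up to a factor that is logarithmic in the speed. Let $\kappa\ge1$ be the largest number of pairwise disjoint windows contained in a single window. Then $\kappa\le n$, and $\kappa\le D$ if all window lengths are between 1 and $D$.

\begin{theorem}\label{thm:upper}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm that, given an instance on a directed graph and a speed $s\ge1$, finds a service run at speed $s$ with profit at least
\[
\left(1-\frac{C\log(\kappa+1)}{s}\right)\OPT .
\]
\end{theorem}

The run violates no window, and the exponent in the running time does not depend on $s$ or $\kappa$. The algorithm calls a recent routine of Zhao and Xiao \cite{ZX} for routing without windows, stated below as Proposition~\ref{prop:stroll}. For the lower bound, let SUBEXP be the class of problems solvable in time $2^{L^\delta}$ for every $\delta>0$, where $L$ is the input length.

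\begin{theorem}\label{thm:lower}
The following hold even on undirected trees, with profits 0 or 1 and windows of positive integer length.
\begin{enumerate}
\item[(a)] Unless $\mathrm P=\mathrm{NP}$, there is a constant $\epsilon_0>0$ such that, for every constant $s$, no polynomial-time algorithm at speed $s$ guarantees profit $(1-\epsilon_0)\OPT$.
\item[(b)] Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, there is a constant $c>0$ with the following property. Let $s=s(n)$ be an integer with $1\le s\le n^c$, computable in time polynomial in $n$. No polynomial-time algorithm at speed $s$ guarantees profit
\[
\left(1-c\,\min\left\{1,\ \frac{\log n}{s\log(s\log n)}\right\}\right)\OPT .
\]
\end{enumerate}
\end{theorem}

To compare the theorems, put $\Lambda=(\log n)/\epsilon$. Speed $O(\Lambda)$ yields $(1-\epsilon)\OPT$ by Theorem~\ref{thm:upper}. Conversely, suppose that $n^{-c/2}\le\epsilon<c$, that $n$ is large, and that $s\le c\Lambda/(2\log\Lambda)$. Then $\log(s\log n)\le2\log\Lambda$, so the loss in Theorem~\ref{thm:lower}(b) is at least $\epsilon$. For a small constant $\epsilon$, the speed needed is therefore between $\Omega(\log n/\log\log n)$ and $O(\log n)$, whether the network is a tree or an arbitrary directed graph. Table~\ref{tab:results} places these bounds beside the earlier ones.

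\begin{table}[!hbt]
\centering
\begin{tabular}{lllll}
\toprule
Graph & Window lengths & Speed & Fraction of $\OPT$ & Source\\
\midrule
undirected & 1 to 2 & 6 & $1/(2+\epsilon)$, or 1 on a tree & \cite{FWconstrained}\\
undirected & 1 to $D$ & $O(1)$ & $\Omega(1/\log D)$ & \cite{FWconstrained}\\
directed & arbitrary & 1 & $\Omega\bigl(\sqrt{\log\log n/\log n}\bigr)$ & \cite{ZX}\\
directed & 1 to $D$ & $O(\log(D+1)/\epsilon)$ & $1-\epsilon$ & Thm.~\ref{thm:upper}\\
directed & arbitrary & $O(\Lambda)$ & $1-\epsilon$ & Thm.~\ref{thm:upper}\\
tree & arbitrary & $o(\Lambda/\log\Lambda)$ & $1-\epsilon$ is hard & Thm.~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Polynomial-time guarantees. The last row needs the assumption and the range of $\epsilon$ given above.}
\label{tab:results}
\end{table}

The algorithm rests on a form of trimming that adapts to an optimal run. We cut that run recursively. Where the repairman can return cheaply to an earlier place, we cut at a random time and insert a fast tour for the requests whose windows contain that time. The few requests displaced by the tour are dropped. Where he cannot return cheaply, we divide the requests according to their distances to and from one edge of the run. The main structural fact is that, however deep the recursion goes, only four of the earlier cuts have to be remembered. Dynamic programming can therefore search all such decompositions without counting any request twice.

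The lower bound nests many copies of a coloring problem at different time scales. At every scale, coloring errors strand some requests. A fast repairman can fetch them, but each needs a separate trip, and almost every such trip makes him miss a short window elsewhere. The losses from different scales add up.

Without speedup, the problem is also known as orienteering with time windows. Bansal et al.~\cite{Bansal} gave an $O(\log^2n)$-approximation on undirected graphs, and Chekuri and Korula \cite{CK} and Frederickson and Wittman \cite{FWfirst} gave $O(\log D)$-approximations for the unrooted problem. Zhao and Xiao \cite{ZX} recently showed that the best ratio at unit speed is $\Theta(\sqrt{\log n/\log\log n})$, assuming $\mathrm{NP}\not\subseteq\mathrm{SUBEXP}$. Bicriteria results in \cite{Bansal,Gao} allow windows to be exceeded. We know of no earlier polynomial-time algorithm that respects arbitrary windows and collects even a constant fraction of $\OPT$ with polylogarithmic speedup.

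Several ingredients have predecessors. Joining window-free subproblems by dynamic programming is standard \cite{Bansal,CK,FWfirst}. Zhao and Xiao \cite[Sect.~3]{ZX} reduce paths to tours by covering a path with cheaply reversible intervals, and they separate the resulting stretches by comparing distances in the two directions. Lemma~\ref{lem:step} and our road cuts adapt those ideas to windows. Blauth and Mousavi \cite{BM} also distinguish time intervals that can be closed into tours. Charging a cut to its lighter side is familiar from region growing \cite{Seymour}. Finally, the unit-speed hardness proof in \cite{ZX} also maps nested time blocks to subtrees and exploits coloring errors. The repeated groups, checkpoints and charging argument of Sect.~\ref{sec:lower} are what make our construction withstand speedup.

\section{Trimming Time Windows to Territories}
\label{sec:trim}

Trimming in \cite{FWfirst} shrinks every window to a period fixed in advance, and the analysis in \cite{FWconstrained} recovers profit by racing backward and forward along an optimal run. On a directed graph this can fail at every speed. Suppose a one-way edge of length $.1$ leads from a request with window $[.9,1.9]$ to one with window $[.1,1.1]$. Both can be serviced at unit speed. After trimming to $[1,1.5)$ and $[.5,1)$, no run services both. We will instead let the algorithm choose the periods, together with the requests eligible for each.

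Within one period we use the following result.

\begin{proposition}[Zhao and Xiao {\cite[Theorem 4]{ZX}}]\label{prop:stroll}
There are a constant $\gamma\ge1$ and a deterministic polynomial-time algorithm for the following task. Given a directed metric with nonnegative prizes, points $u,w$, and a budget $B\ge d(u,w)$, find a walk from $u$ to $w$ of length at most $\gamma B$ whose prize is at least that of every such walk of length at most $B$. Each point pays its prize once.
\end{proposition}

We treat each request as a separate point, and cap distances at $\gamma B+1$ before a call. For undirected graphs with unit profits, the older $k$-stroll algorithm of Chaudhuri et al.~\cite{CGRT} can be used instead.

An {\em elementary set} of requests has one of two forms. The first is $\{v:f(v)\le\theta\}$, where $\theta$ is a number, $u$ is a request, and $f(v)$ is one of
\[
a_v,\qquad b_v,\qquad d(v,u),\qquad d(u,v),\qquad a_v+d(v,u),\qquad b_v-d(u,v).
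\]
The second is $\{v:d(v,u)<d(w,v)\}$ or $\{v:d(w,v)<d(v,u)\}$, for requests $u,w$. Since there are finitely many requests, a set $\{v:f(v)<\theta\}$ is also elementary. A {\em territory} is a Boolean combination of at most 15 elementary sets. There are $O(n^2)$ elementary sets, so all territories can be listed in polynomial time.

A {\em leg} on territory $T$ at speed $\sigma$ consists of a period $[\alpha,\beta]$, a walk of length at most $\sigma(\beta-\alpha)$ from a request $u$ to a request $w$, and a nonempty set of requests that it services. These must lie on the walk, belong to $T$, and have windows containing the whole period. The leg starts at $(u,\alpha)$ and ends at $(w,\beta)$. An end $(w,\beta)$ and a start $(u',\alpha')$ are {\em compatible} at speed $\sigma$ if $d(w,u')\le\sigma(\alpha'-\beta)$.

A {\em plan} on $T$ at speed $\sigma$ is defined recursively. It is either a leg on $T$, or a sequence of one to four plans, each compatible with the next, on pairwise disjoint territories that are proper subsets of $T$. No request is serviced twice in a plan, so a plan is a service run. Sections \ref{sec:cut} and \ref{sec:perf} show that some plan is nearly optimal.

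\section{Algorithm for Windows of Arbitrary Length}

Divide each interval between consecutive distinct window endpoints into $4n+2$ equal parts. Let $\Theta$ be the set of all window endpoints and division points. The following algorithm fills a table $F$ of service runs.

\begin{center}
\begin{tabular}{l}
\toprule
\textbf{SPEEDUP-ANY}(speed $s$)\\
\midrule
Set $\sigma$ to $s/(2\gamma)$.\\
For each territory $T$, in order of increasing size,\\
\tab For all requests $u,w$ and all times $\alpha\le\beta$ in $\Theta$,\\
\tab\tab Give prize $\pi(v)$ to each $v\in T$ whose window contains $[\alpha,\beta]$, and 0 to all others.\\
\tab\tab If $d(u,w)\le B=2\sigma(\beta-\alpha)$, apply Proposition~\ref{prop:stroll} to get a candidate run.\\
\tab\tab Form a further candidate from each sequence of one to four entries of $F$ that\\
\tab\tab\tab have pairwise disjoint territories that are proper subsets of $T$,\\
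\tab\tab\tab are consecutively compatible at speed $2\sigma$, and\\
\tab\tab\tab start at $(u,\alpha)$ and end at $(w,\beta)$.\\
\tab\tab Store the most profitable candidate, if there is one, as $F[T,u,\alpha,w,\beta]$.\\
Return the most profitable run in $F$, or the empty run if $F$ is empty.\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}\label{lem:dp}
In polynomial time, SPEEDUP-ANY finds a run at speed $s$ whose profit is at least that of every plan at speed $\sigma=s/(2\gamma)$.
\end{lemma}

\begin{proof}
The table has polynomial size, and each entry has polynomially many candidates. By induction, each entry is a run at speed $2\gamma\sigma=s$ that services distinct requests of its territory.

Now take a plan at speed $\sigma$. It has at most $n$ legs, and hence at most $2n$ period boundaries. These split any interval between consecutive window endpoints into at most $2n+1$ parts. Halve the length of each part and round it up to a multiple of the spacing of $\Theta$ in that interval. The new lengths sum to at most the length of the interval, and we add any remainder to the last part. This moves all period boundaries into $\Theta$. It fixes window endpoints, preserves order, and shrinks no time difference by more than half. We thus obtain a plan at speed $2\sigma$ with the same profit.

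By Proposition~\ref{prop:stroll}, the entry for each leg of this plan is at least as profitable as the leg. By induction, the same holds for every subplan.
\end{proof}

\section{Cutting an Optimal Run}
\label{sec:cut}

The constructions in this section and the next are used only in the analysis. Fix $\sigma\ge992$. Let $R^*$ be an optimal run at unit speed, servicing $v_1,\ldots,v_m$ at times $t_1\le\cdots\le t_m$. We abbreviate $d(v_g,v_h)$ to $d(g,h)$, so that
\[
d(g,h)\le t_h-t_g\qquad\text{for } g\le h.
\]
{\em Step $k$} is the move from $v_k$ to $v_{k+1}$.

\subsection{Markers and Pieces}

Choose a window with the earliest deadline, place a {\em marker} at that deadline, and set aside all windows containing it. Repeat until no window remains. Every window then contains a marker. The chosen windows are pairwise disjoint, since each begins after the preceding marker. A window containing several markers contains the chosen windows of all but the first of them. Hence every window contains at most $\kappa+1$ markers.

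We build a binary tree of {\em pieces}. A piece $X$ has a range of indices $[i,j]$ and a set of requests $T(X)$. Its {\em span} is $[x,y]=[t_i,t_j]$, and it is responsible for the set
\[
S(X)=T(X)\cap\{v_i,\ldots,v_j\}.
\]
The root has range $[1,m]$, and its set $T$ contains all requests. A piece is a leaf if $S(X)$ is empty or $x=y$.

For any other piece, let $I$ be a longest closed subinterval of $[x,y]$ with at most $\kappa+1$ markers in its interior. The {\em scale} of $X$ is the length $\ell>0$ of $I$. Scales never increase down the tree, and
\begin{equation}\label{eq:overlap}
\text{every window meets $[x,y]$ in an interval of length at most $\ell$, if at all.}
\end{equation}
The piece is {\em clear} if $(x,y)$ contains no marker, in which case $I=[x,y]$. Otherwise it is {\em marked}. For a marked piece, $I$ has a marker in its interior, since otherwise $I$ could be extended.

The {\em core} of $X$ consists of the indices in $[i,j]$ whose times are within $\ell$ of $I$. If nonempty, it is a range $[p,q]$ with $t_q-t_p\le3\ell$. Call $X$ {\em returnable} if its core is empty or $d(q,p)\le28\ell$.

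Each piece $X$ that is not a leaf will be cut into two children with smaller, disjoint ranges. The cut also specifies disjoint sets $L$ and $R$ of requests. The left child receives $T(X)\cap L$, and the right child receives $T(X)\cap R$.

\subsection{Time Cuts for Returnable Pieces}

A returnable piece is cut at a time $\mu\in I$, with a radius $\rho\ge0$.
\begin{itemize}
\item If $X$ is clear, then $\mu$ is the midpoint of its span and $\rho=0$.
\item If $X$ is marked, let $H$ be a half of $I$ whose interior holds at most half of the markers interior to $I$. Let $J$ be the middle half of $H$, which has length $\ell/4$. Choose $\mu$ uniformly at random from $J$, and set $\rho=62\ell/\sigma\le\ell/16$.
\end{itemize}
In both cases $[\mu-\rho,\mu+\rho]$ lies in $(x,y)$. The left child receives the indices with $t_h<\mu-\rho$, and the right child receives those with $t_h>\mu+\rho$. We set
\[
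L=\{v:b_v<\mu\},\qquad R=\{v:a_v>\mu\}.
\]
If $X$ is marked, we {\em drop} every $v_h\in S(X)$ with $|t_h-\mu|\le\rho$. Nothing is dropped at a clear piece. The undropped requests of $S(X)$ whose windows contain $\mu$ form the {\em batch} of $X$. Every request in $S(X)$ is dropped, belongs to the batch, or becomes the responsibility of one child.

\subsection{Road Cuts for the Other Pieces}

An {\em inversion} of $X$ is a pair of indices $g<h$ in its range with
\[
d(h,g)\le t_h-t_g\le\ell .
\]
It {\em crosses} steps $g,\ldots,h-1$.

\begin{lemma}\label{lem:step}
If $X$ is not returnable, then some step $k$ with $p\le k<q$ is crossed by no inversion of $X$ and satisfies $d(k+1,p)>4\ell$ and $d(q,k)>4\ell$.
\end{lemma}

\begin{proof}
Let $p'$ be the largest index in the core with $d(p',p)\le4\ell$. Let $q'$ be the smallest with $d(q,q')\le4\ell$. If $q'\le p'$, then $d(q,p)\le4\ell+3\ell+4\ell$, and $X$ is returnable. So $p'<q'$, and every step $k$ with $p'\le k<q'$ satisfies both inequalities.

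Suppose inversions cross all these steps, and take a minimal family of inversions that does so. No step is crossed by three members, because among three intervals sharing a step, one lies in the union of the other two. All members lie within the times $[t_p-\ell,t_q+\ell]$. Their durations $t_h-t_g$ therefore sum to at most $10\ell$. Each member gives a closed walk through $v_g,\ldots,v_h$ of length at most twice its duration. The union of these closed walks is connected and contains $v_{p'}$ and $v_{q'}$. Hence $d(q',p')\le20\ell$ and $d(q,p)\le28\ell$, a contradiction.
\end{proof}

We cut $X$ at such a step $k$, giving the children the ranges $[i,k]$ and $[k+1,j]$. The set $L$ consists of the requests $v$ with $a_v\le t_k$ that either have $b_v<t_{k+1}$ or satisfy
\begin{equation}\label{eq:left}
d(v,v_k)<d(v_{k+1},v)\quad\text{and}\quad d(v,v_k)\le t_k-\max\{a_v,x\}.
\end{equation}
The set $R$ consists of the requests $v$ with $b_v\ge t_{k+1}$ that either have $a_v>t_k$ or satisfy
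\[
d(v_{k+1},v)<d(v,v_k)\quad\text{and}\quad d(v_{k+1},v)\le\min\{b_v,y\}-t_{k+1}.
\]
These sets are disjoint, and each is a Boolean combination of five elementary sets. Reversing time and all edges exchanges the two definitions. We refer to this as symmetry.

\begin{lemma}\label{lem:road}
At a road cut, every request in $S(X)$ becomes the responsibility of one child.
\end{lemma}

\begin{proof}
By symmetry it suffices to show that $v=v_h$ is in $L$ when $i\le h\le k$. We have $a_v\le t_h\le t_k$. Suppose that $b_v\ge t_{k+1}$. Then $t_{k+1}-t_h\le\ell$ by (\ref{eq:overlap}). The pair $h,k+1$ is not an inversion, so
\[
d(k+1,h)>t_{k+1}-t_h\ge t_k-t_h\ge d(h,k).
\]
Since $t_h\ge\max\{a_v,x\}$, both parts of (\ref{eq:left}) hold.
\end{proof}

\subsection{Forgetting Earlier Cuts}

As defined, $T(X)$ depends on every cut above $X$. The next lemma is the reason that a table of polynomial size suffices.

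\begin{lemma}[Forgetting]\label{lem:forget}
For every piece $X$, the set $T(X)$ is a Boolean combination of at most 12 elementary sets.
\end{lemma}

\begin{proof}
List the sets $L$ imposed at left turns on the path from the root to $X$. We claim that a set from a road cut contains the next set in the list, if there is one.

Let $L_0$ come from a road cut at step $k_0$ of a piece $X_0$ with span $[x_0,y_0]$ and scale $\ell_0$. Let the next set $L_1$ come from a piece $X_1$ with span $[x,y]$ and scale $\ell$. The path turns only right between these two cuts. Thus the range of $X_1$ ends at $k_0$, and $y=t_{k_0}$.

If $X_1$ has a time cut at $\mu$, then every $v\in L_1$ has $a_v\le b_v<\mu<t_{k_0}$, so $v\in L_0$.

Suppose instead that $X_1$ has core $[p,q]$ and a road cut at step $k$. Let $v\in L_1$. Then $a_v\le t_k\le t_{k_0}$, and we are done unless $b_v\ge t_{k_0+1}$. In that case $v$ satisfies (\ref{eq:left}) for $X_1$. By this and (\ref{eq:overlap}), we have $d(v,v_k)\le\ell$ and
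\[
d(v,v_{k_0})\le t_{k_0}-\max\{a_v,x\}\le\ell .
\]
As $x\ge x_0$, this gives the second part of (\ref{eq:left}) for $X_0$. For the first part it is enough to prove that $d(v_{k_0+1},v)>\ell$.

Assume otherwise. Then $d(k_0+1,k)\le2\ell$. The window of $v$ contains $[t_k,t_{k_0+1}]$, so $t_{k_0+1}-t_k\le\ell_0$. The pair $k,k_0+1$ is not an inversion of $X_0$, since it would cross step $k_0$. Therefore
\[
t_{k_0+1}-t_k<d(k_0+1,k)\le2\ell.
\]
Because $k<q\le k_0$, it follows that
\[
d(q,k)\le d(q,k_0+1)+d(k_0+1,k)<4\ell.
\]
This contradicts the choice of $k$ and proves the claim.

The sets in the list that come from time cuts are nested. Hence the intersection of the whole list is determined by its last member and its last member from a time cut. These use at most $5+1$ elementary sets. By symmetry, the same holds for the sets imposed at right turns.
\end{proof}

\section{Performance of SPEEDUP-ANY}
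\label{sec:perf}

We first turn the tree of pieces into a plan, and then bound the profit that was dropped.

\subsection{Making Time for the Tours}

\begin{lemma}\label{lem:plan}
For every outcome of the random choices, some plan at speed $\sigma$ services all requests of $R^*$ that were not dropped, provided that there are any.
\end{lemma}

\begin{proof}
Begin with the stops $(v_h,t_h)$ of $R^*$. For each time cut, let $k$ be the last index with $t_k\le\mu$. Its {\em depot} is $v_k$ if $\mu-t_k\le t_{k+1}-\mu$, and $v_{k+1}$ otherwise. Insert a stop at the depot at time $\mu$, between stops $k$ and $k+1$. Step $k$ lies inside neither child, so different cuts use different steps. The resulting {\em itinerary} can be followed at speed 2. We call its times {\em nominal}.

Suppose the batch of a time cut is nonempty. By (\ref{eq:overlap}), $R^*$ services each of its requests within time $\ell$ of $\mu$. Thus the batch and the depot belong to the core. Following the core forward and returning from $v_q$ to $v_p$ gives a {\em tour} from the depot, through the whole batch, of length at most $3\ell+28\ell=31\ell$. We make time for these tours by racing along parts of the itinerary at twice their nominal speed. If a tour has nothing to service, the repairman waits instead.

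\emph{Marked pieces.} The {\em zone} of a time cut at a marked piece is $[\mu-\rho,\mu+\rho]$. It lies in the interior of the span and misses the spans of both children. Zones are therefore disjoint from each other and from the spans of all leaves and clear pieces.

Put $\delta=\rho/2=31\ell/\sigma$. From time $\mu-\rho$, race to the depot, arriving at time $\mu-\delta$. Make the tour once during $[\mu-\delta,\mu]$ and again during $[\mu,\mu+\delta]$. Then race onward, rejoining the itinerary at time $\mu+\rho$. A request $v_h$ of the batch has $|t_h-\mu|>\rho$, so its window contains one of the two periods. The first tour services the batch requests with $a_v\le\mu-\delta$, and the second services the rest.

\emph{Clear pieces.} Call a clear piece with a time cut {\em primary} if it has no ancestor of the same kind. Primary pieces have spans with disjoint interiors. Fix one, say $X$, with span $[x,y]$ and midpoint $\mu$. Every window contains a marker, so every window of $S(X)$ contains $x$ or $y$. In particular, every request for which the left child is responsible has a window containing $x$.

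Consider $X$ and all time cuts in its left subtree. Index these by $r$, writing $\mu_r$ for the midpoint and $\ell_r$ for the length of the span. For each such cut other than $X$, the right child is responsible for no request, since that request would have $a_v>\mu_r>x$. That child is thus a leaf. It follows that the right halves of all these spans have disjoint interiors. If $\mu_r\le t$, the corresponding right half lies in $[x,x+2(t-x)]$. Hence
\begin{equation}\label{eq:packing}
\sum_{r:\ \mu_r\le t}\ell_r\le4(t-x)\qquad\text{for } x\le t\le\mu .
\end{equation}

Starting from the first stop of $X$ at time $x$, race along the itinerary as far as the depot of $X$. At the depot of each cut $r$, including $X$, spend time $\ell_r/8$ on its tour. This needs speed at most 248. By (\ref{eq:packing}), a stop with nominal time $t$ is finished by time
\[
x+\frac{t-x}{2}+\frac{4(t-x)}{8}=t.
\]
So the tour of cut $r$ takes place within $[x,\mu_r]$. For a cut other than $X$, this interval lies in every window of the batch. The tour of $X$ services those requests of its batch whose windows contain $x$. The repairman then waits at the depot until time $\mu$.

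The second half of the span is scheduled symmetrically, working backward from $y$. It includes a second tour for $X$, which services the rest of the batch. Those windows all contain $[\mu,y]$.

\emph{Leaves.} Let $Y$ be a leaf with $S(Y)$ nonempty. Its stops are consecutive in the itinerary and share one nominal time $t$. They are passed at a single instant, along a walk of length zero. That instant is $t$ unless $Y$ is below a primary piece. In that case it lies in $[x,t]$ or $[t,y]$, according to the subtree containing $Y$. In every case it belongs to all windows of $S(Y)$.

\emph{Territories.} Each leaf $Y$ with $S(Y)$ nonempty gives a leg on $T(Y)$. Each tour that services a request gives a leg on $T(X)\cap\{v:a_v\le\mu\le b_v\}$, where $X$ is its piece. If $X$ has two tours, we divide this set between them by the threshold on $a_v$ used above. By Lemma~\ref{lem:forget}, all these sets use at most $12+3$ elementary sets, so they are territories.

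At every piece, the left child, the tours, and the right child occur in this order. They have pairwise disjoint territories contained in $T(X)$. The repairman never exceeds speed $\sigma$, so consecutive parts are compatible. Discard the parts that service nothing, and identify a piece with its only remaining part if their territories are equal. The result is a plan. By Lemma~\ref{lem:road} and the definition of a time cut, it services every undropped request.
\end{proof}

\subsection{The Profit That Is Dropped}

The tree of pieces can be very deep, but a given request is at risk in only a few of its pieces. Say that index $h$ is {\em exposed} at a time cut of a marked piece if $h$ is in its range and $t_h$ is within $\ell/16$ of $J$. Only an exposed request can be dropped. Given all earlier choices, it is dropped with probability at most
\begin{equation}\label{eq:risk}
\frac{2\rho}{\ell/4}=\frac{496}{\sigma}.
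\end{equation}

\begin{lemma}\label{lem:expose}
For every outcome of the random choices, each index is exposed at most $512\log(\kappa+1)$ times.
\end{lemma}

\begin{proof}
Fix $h$ and put $t=t_h$. Let $X_1,X_2,\ldots$ be the pieces at which $h$ is exposed, from the top down. Write $I_r$, $H_r$ and $\ell_r$ for the intervals and scale of $X_r$. Exposure places $t$ in $H_r$, at distance at least $\ell_r/16$ from both of its ends.

We claim that $\ell_{r+256}<\ell_r/16$ whenever $X_{r+256}$ exists. Suppose not. Then each of $I_r,\ldots,I_{r+256}$ has length at least $\ell_r/16$ and lies in $[t-\ell_r,t+\ell_r]$. Consider the cut at any one of the first 256 of these pieces. The child containing $h$ lies on one side of $\mu$. The part of $I$ on the other side has at least one eighth of the length of $I$, and it misses all later spans. We obtain 256 disjoint intervals of length at least $\ell_r/128$, all disjoint from $I_{r+256}$. Together with $I_{r+256}$, they do not fit in an interval of length $2\ell_r$. This proves the claim.

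Since $I_{r+256}$ contains $t$, the claim gives $I_{r+256}\subseteq H_r$. Thus the number of markers interior to $I_r$ is at least halved every 256 exposures. That number starts at no more than $\kappa+1$ and is always at least 1. There are at most $256(1+\log(\kappa+1))\le512\log(\kappa+1)$ exposures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $C=2^{19}\gamma$ and $\sigma=s/(2\gamma)$. We may assume that the promised profit is positive, which implies $\sigma\ge992$. By (\ref{eq:risk}) and Lemma~\ref{lem:expose}, each request of $R^*$ is dropped with probability at most
\[
\frac{496\cdot512\log(\kappa+1)}{\sigma}\le\frac{C\log(\kappa+1)}{s}.
\]
Some outcome therefore drops at most this fraction of $\OPT$. Lemma~\ref{lem:plan} gives a plan for the remaining requests, and Lemma~\ref{lem:dp} finds a run that is at least as profitable.
\end{proof}

The theorem also holds for the rooted problem, where a starting place and time are prescribed. Add a node whose only edge has length zero and leads to that place. Put a request there whose window is the starting time and whose profit exceeds all other profits combined. The first request of $R^*$ is never dropped, so the algorithm services the new request and loses only the stated fraction of the remaining profit. A prescribed end is handled in the same way. These changes increase $\kappa$ by at most 2.

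\section{Limits on the Benefit of Speedup on a Tree}
\label{sec:lower}

We reduce from the following gap problem.

\begin{proposition}[Petrank \cite{Petrank}]\label{prop:color}
There is a constant $\eta\in(0,1)$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\eta$ of the edges monochromatic.
\end{proposition}

Call graphs of the second kind {\em far} from 3-colorable.

\begin{lemma}\label{lem:reduction}
There is a constant $c_1\ge1$ with the following property. Given a graph $G$ with $N\ge2$ edges and integers $1\le\lambda\le s$, we can construct a number $\Pi$ and an instance on a tree with unit profits. The instance has size at most $(Ns)^{c_1\lambda}$ and is built in time polynomial in this bound. Its windows have positive integer lengths, and:
\begin{enumerate}
\item[(i)] if $G$ is 3-colorable, then $\OPT\ge\Pi$;
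\item[(ii)] if $G$ is far from 3-colorable, then every run at speed $s$ has profit at most $\bigl(1-\frac{\eta\lambda}{30s}\bigr)\Pi$.
\end{enumerate}
\end{lemma}

The next three subsections prove this lemma.

\subsection{The Instance}

Delete isolated vertices of $G$. For each edge, add a new private vertex, and regard the edge together with that vertex as a {\em triple}. Let $E$ be the set of $N$ triples and $V$ the set of all vertices, so that $|V|\le3N$. If $G$ is 3-colorable, some coloring of $V$ puts all three colors on every triple. If $G$ is far from 3-colorable, every coloring of $V$ leaves at least $\eta N$ triples missing a color. Put
\[
Q=\lceil96s^2N/\eta\rceil,\qquad M=(3QN)^\lambda,\qquad\Pi=(4s+\lambda)M.
\]

\emph{Time.} We define {\em blocks} of levels $0,\ldots,\lambda$. A block of level $j$ is a closed time interval of length $B_j$, with $B_0=4s$. For $j\ge1$, put
\[
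\Delta_j=2sNB_{j-1}.
\]
A block of level $j$ consists of one {\em phase} for each vertex $w\in V$, in a fixed order. The phase of $w$ begins with an {\em idle} interval of length $\Delta_j$. This is followed by $Q$ consecutive {\em groups} $(w,1),\ldots,(w,Q)$, which we call groups of level $j$. Group $(w,i)$ consists of one block of level $j-1$ for each triple $e$ containing $w$. That child block is given the {\em label} $z_j=(i,e)$, and it inherits the labels $z_\lambda,\ldots,z_{j+1}$ of its parent.

A block of level $j\ge1$ thus has $3QN$ children, three with each label. The whole horizon is one block of level $\lambda$, starting at time 0. It contains $M$ blocks of level 0, each with a full label string $z=(z_\lambda,\ldots,z_1)$.

Call an interval $[k,k+1]$ of the horizon, with $k$ an integer, a {\em tick}. Every tick lies in an idle interval or in a block of level 0. With $\theta=2sN/Q\le\eta/(48s)$, we have
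\[
B_j=3QNB_{j-1}+|V|\Delta_j\le3QN(1+\theta)B_{j-1}.
\]
Since $\lambda\theta\le1$, the number of idle ticks is
\begin{equation}\label{eq:idle}
B_\lambda-4sM\le4sM\bigl((1+\theta)^\lambda-1\bigr)\le8sM\lambda\theta\le\frac{\eta\lambda M}{6}.
\end{equation}
This is the purpose of repeating each group $Q$ times. A change of color will take longer than a whole group, even at speed $s$, yet the total time reserved for such changes is small.

\emph{The tree.} Take a complete ternary tree of height $\lambda$. Its leaves, called {\em hubs}, are the color strings $u=(u_\lambda,\ldots,u_1)\in\{1,2,3\}^\lambda$. An edge from height $j$ to height $j-1$ has length $(\Delta_j-\Delta_{j-1})/2$, where $\Delta_0=0$. Two hubs whose highest differing coordinate is $j$ are then at distance $\Delta_j$.

For each hub $u$ and each full label string $z$, attach a {\em spoke}, which is a path of $2s$ unit edges from $u$ to a {\em tip} $(u,z)$. A hub together with its spokes is a {\em star}.

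\emph{Requests.} There are two kinds.
\begin{itemize}
\item {\em Checkpoints.} Consider a block of level 0 with labels $z$ and starting time $\tau$. For each $k=0,\ldots,4s-1$ and each hub $u$, place a request on the spoke to $(u,z)$, at distance $\min\{k,4s-k\}$ from the hub. Its window is the tick $[\tau+k,\tau+k+1]$.
\item {\em Customers.} Consider a block $K$ of level $j\ge1$. At every tip $(u,z)$ such that $z$ extends the labels of $K$, place a request with window $K$.
\end{itemize}
There are at most $3^\lambda\Pi$ requests. The size of the instance is $(Ns)^{O(\lambda)}$, as required.

\subsection{Profit When the Graph Is Colorable}

Fix a coloring that puts all three colors on every triple. In the idle interval that opens a phase of $w$ at level $j$, move to the hub obtained by changing coordinate $u_j$ to the color of $w$. This takes time at most $\Delta_j$. In each block of level 0 with labels $z$, travel from the current hub $u$ to the tip $(u,z)$ and back. This run has unit speed and services a checkpoint in each of the $4sM$ ticks that are not idle.

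Different blocks of level 0 visit different tips. Indeed, consider the highest level at which they belong to different children. Either those children have different labels, or they belong to different vertices of one triple and so have different colors. Each visit to a tip services one customer at each of the $\lambda$ levels. The profit is at least $4sM+\lambda M=\Pi$, which proves (i).

\subsection{Profit When the Graph Is Far from Colorable}

Fix a run at speed $s$. View it as a continuous motion in the tree, stationary before its first service and after its last. The checkpoints of one tick lie in different stars, at distance at least $\Delta_1>s$ from one another. So the run services at most one checkpoint per tick.

A group of level $j$ lasts at most $NB_{j-1}$. During it the run travels less than $\Delta_j$, so all stars that it touches have the same coordinate $u_j$. Call this the color of the group, choosing a color arbitrarily if no star is touched.

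For a block $K$ of level $j\ge0$, let $A(K)$ be the set of tips $(u,z)$ such that $z$ extends the labels of $K$ and $u_\lambda,\ldots,u_{j+1}$ are the colors of the groups containing $K$. Then $|A(K)|=(3QN)^j$, and $A(K')\subseteq A(K)$ for every descendant $K'$ of $K$. A customer with window $K$ can be serviced by this run only if its tip is in $A(K)$. Call such customers {\em available}. There are $M$ at each level, and $\lambda M$ in all.

An available customer with window $K$ is {\em stranded} if its tip is in $A(K')$ for no child $K'$ of $K$. Let $K$ have level $j$. For each $i$, the colors of its groups $(w,i)$ form a coloring of $V$, and at least $\eta N$ triples miss a color. If triple $e$ misses a color, then all tips of $A(K)$ with $z_j=(i,e)$ and with $u_j$ equal to that color hold stranded customers. These make up a fraction $1/(3QN)$ of $A(K)$. Summing over $i$, $e$ and $K$ shows that
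\begin{equation}\label{eq:stranded}
\text{at least $\eta\lambda M/3$ customers are stranded.}
\end{equation}

\begin{lemma}\label{lem:charge}
The stranded customers that the run services can be assigned distinct ticks, none of which has a serviced checkpoint.
\end{lemma}

\begin{proof}
Suppose that the run services a stranded customer with window $K$ and tip $v$ at time $\tau$. Since $K$ has length at least 4, it contains $[\tau,\tau+2)$ or $(\tau-2,\tau]$. This interval contains a whole tick, which we assign to the customer. Throughout the tick, the run is at distance less than $2s$ from $v$. It is therefore on the spoke of $v$ and away from the hub.

Suppose that a checkpoint of this tick is serviced. The tick then lies in a block $K_0\subseteq K$ of level 0 whose labels are those of $v$. The run touches the star of $v$ during $K_0$, so $v\in A(K_0)$. But then $v\in A(K')$ for the child $K'$ of $K$ containing $K_0$, and the customer is not stranded.

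Finally, suppose that two customers are assigned the same tick. They have the same tip $v$, because the run is on only one spoke during the tick. Their windows are different blocks containing the tick, so one is a descendant of the other. Since $v$ belongs to the set $A$ of the smaller block, the customer of the larger block is not stranded. This is again a contradiction.
\end{proof}

Let the run service $k$ stranded customers. By (\ref{eq:stranded}), it services at most $\lambda M-\eta\lambda M/3+k$ customers. By Lemma~\ref{lem:charge} and (\ref{eq:idle}), it services at most $4sM-k+\eta\lambda M/6$ checkpoints. Its profit is therefore at most
\[
\Pi-\frac{\eta\lambda M}{6}\le\left(1-\frac{\eta\lambda}{30s}\right)\Pi,
\]
where we used $\Pi\le5sM$. This proves (ii) and completes the proof of Lemma~\ref{lem:reduction}.

\subsection{Choosing the Number of Levels}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
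By Lemma~\ref{lem:reduction}, an algorithm at speed $s$ that guarantees a loss smaller than $\eta\lambda/(30s)$ solves the gap problem of Proposition~\ref{prop:color}.

For (a), round $s$ up to an integer and take $\lambda=s$. The reduction runs in polynomial time for fixed $s$, and $\epsilon_0=\eta/31$ works for every $s$.

For (b), the assumption gives a positive integer $k$ such that the gap problem cannot be solved in time $2^{O(N^{1/k})}$. Let $c_2=kc_1$ and $c=\eta/(61c_2)$. Given a graph with $N$ edges, where $N$ is large, put $n=2^{\lceil N^{1/k}\rceil}$, $s=s(n)$, and
\[
\lambda=\min\left\{s,\ \left\lfloor\frac{\log n}{c_2\log(s\log n)}\right\rfloor\right\}.
\]
We have $\lambda\ge1$, because $s\le n^c$. Also $Ns\le(s\log n)^k$, so the instance has size at most $(s\log n)^{c_2\lambda}\le n$. Pad it to exactly $n$ requests by adding requests of profit zero. The gap is
\[
\frac{\eta\lambda}{30s}\ge\frac{\eta}{60c_2}\min\left\{1,\ \frac{\log n}{s\log(s\log n)}\right\},
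\]
which exceeds the loss in (b). An algorithm as in (b) would thus solve the gap problem in time $n^{O(1)}=2^{O(N^{1/k})}$, a contradiction.
\end{proof}

\section{Conclusion}

For arbitrary windows, the fraction of profit lost by a fast repairman can be held to $O((\log n)/s)$ in polynomial time. For $\log n\le s\le n^c$, this is best possible up to a factor $O(\log s)$, unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. The upper bound holds on all directed graphs and the lower bound holds on trees. In this range of speeds, it is the nesting of windows that governs the loss, and the network matters little.

We have not closed the remaining factor of $\log s$. Nor do our results determine the best fraction of profit when $s$ is well below $\log n/\log\log n$. There Theorem~\ref{thm:lower} shows only that a fixed fraction must be lost. Finally, the constant $C$ and the exponent of the running time are large, so the bounds of \cite{FWconstrained} remain better for small speedups and nearly equal windows on undirected graphs.

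\begin{thebibliography}{99}

\bibitem{Bansal}
N.~Bansal, A.~Blum, S.~Chawla, and A.~Meyerson.
Approximation algorithms for deadline-TSP and vehicle routing with time-windows.
In {\em Proc. 36th ACM Symp. on Theory of Computing}, pages 166--174, 2004.

\bibitem{BM}
J.~Blauth and R.~Mousavi.
A constant-factor approximation for directed latency.
arXiv:2512.15473, 2025.

\bibitem{CGRT}
K.~Chaudhuri, B.~Godfrey, S.~Rao, and K.~Talwar.
Paths, trees, and minimum latency tours.
In {\em Proc. 44th IEEE Symp. on Foundations of Computer Science}, pages 36--45, 2003.

\bibitem{CK}
C.~Chekuri and N.~Korula.
Approximation algorithms for orienteering with time windows.
arXiv:0711.4825, 2007.

\bibitem{FWfirst}
G.~N. Frederickson and B.~Wittman.
Approximation algorithms for the traveling repairman and speeding deliveryman problems.
arXiv:0905.4444, 2009.

\bibitem{FWunit}
G.~N. Frederickson and B.~Wittman.
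Speedup in the traveling repairman problem with unit time windows.
arXiv:0907.5372, 2009.

\bibitem{FWconstrained}
G.~N. Frederickson and B.~Wittman.
Speedup in the traveling repairman problem with constrained time windows.
arXiv:1101.3960, 2011.

\bibitem{Gao}
J.~Gao, S.~Jia, J.~S.~B. Mitchell, and L.~Zhao.
Approximation algorithms for time-window TSP and prize collecting TSP problems.
In {\em Proc. 12th Workshop on the Algorithmic Foundations of Robotics}, 2016.

\bibitem{KP}
B.~Kalyanasundaram and K.~Pruhs.
Speed is as powerful as clairvoyance.
{\em J. ACM}, 47(4):617--643, 2000.

\bibitem{Petrank}
E.~Petrank.
The hardness of approximation: gap location.
{\em Computational Complexity}, 4:133--157, 1994.

\bibitem{Seymour}
P.~D. Seymour.
Packing directed circuits fractionally.
{\em Combinatorica}, 15(2):281--288, 1995.

\bibitem{ZX}
J.~Zhao and M.~Xiao.
Directed $k$-tour, $k$-stroll, and orienteering: constant-factor approximations and the effect of time windows.
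arXiv:2612.20885, 2026.

\end{thebibliography}

\end{document}
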